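# Damped Feedback for Block-Iterative Reconstruction from Inconsistent Data: A Sharp Rate for BI-SMART Without Assuming Limit Cycles

Claude

*Autonomous unpublished manuscript*

***Abstract*— When a nonnegative system $y=Px$ is inconsistent, the block-iterative algorithms BI-SMART and BI-EMML need not converge. Byrne's feedback method reads new data from a limit cycle and restarts. His convergence results assume that the cycles exist, give no rate, and for BI-EMML exclude overdetermined systems. We replace the cycle by time averages and damp the change in the data. Let $y>0$, and let $P\ge0$ have no zero row or column and have column sums at most one in each of $N\ge2$ blocks. Then each restart of BI-SMART multiplies the misfit $\min_{x\ge0}\mathrm{KL}(Px,y)$ by at most $\cos(\pi/(N+1))$, and this constant is best possible. For BI-EMML we obtain the factor $1-1/(2N^2+10)$, in which the order $N^2$ is optimal. Undamped feedback converges under explicit conditions on $P$ that allow overdetermined systems, but Byrne's conjecture that it always converges for BI-EMML fails for balanced subsets. A variant using two half-spaces recovers the maximum likelihood projections exactly in the limit. All rates count restarts, not inner iterations.**

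***Index Terms*—Block-iterative methods, cross-entropy, inconsistent data, tomography.**

## I. Introduction and Background

Block-iterative (BI) algorithms use one subset of the data at each step. The BI forms of the simultaneous multiplicative algebraic reconstruction technique (SMART) and of the expectation maximization maximum likelihood method (EMML) converge when some nonnegative image fits the data [2]. BI-EMML includes the ordered subset method of Hudson and Larkin [3] when the subsets are balanced. With noisy data there is usually no exact fit, and in computations the iterates approach a limit cycle (LC).

Byrne [1] asked whether an approximate solution can be recovered from such cycles. His method, feedback, replaces each data value by the corresponding projection on the LC and runs the algorithm again. For BI-SMART he assumes that every run has an LC and adds a nondegeneracy condition. His Theorem 7 then states that the data converge to a consistent vector. If there are fewer pixels than equations and the cycles are positive, this vector is the best fit in the Kullback–Leibler (KL) distance. For BI-EMML he conjectures convergence and proves it for the data when the matrix has full row rank. Neither result has a rate. He also asks whether some mean of the vectors of one cycle is already an approximate solution.

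Other work avoids cycles by letting a relaxation parameter tend to zero [4], [5]; see the survey [6]. Cycles of orthogonal projections onto three or more convex sets have no general variational characterization [7]. For the two-block Sinkhorn algorithm, Baradat and Ventre [8] show that the cycle exists and that the geometric mean of its two vectors solves a limiting penalized problem. We know of no earlier rate for feedback with either multiplicative algorithm.

We show that, after a simple damping, feedback converges without any assumption on cycles, rank, or support. The misfit decreases geometrically, at a rate governed by the number of blocks alone, and for BI-SMART we find the exact worst-case factor. As in [1], our concern is the information that a run contains. We do not bound the number of inner iterations needed to approximate its averages.

## II. Overview

The following assumptions hold throughout. The $I$ by $J$ matrix $P\ge0$ has no zero row or column, and $y>0$. The rows are partitioned into blocks $S_1,\dots,S_N$, and $\sum^n$ and $\prod^n$ run over $i\in S_n$. We require

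$$s_{nj}=\sum\nolimits^n P_{ij}\le 1\qquad\text{for all } n,j. \tag{1}$$

This holds when the columns sum to one, and also after the block rescaling of [1]. The symbols $y$ and $P$ refer to the equations as used in the iteration.

Call block $n$ *active* for pixel $j$ if $s_{nj}>0$, and let $m_j$ be the number of such blocks. Put

$$\nu=\max\{2,m_1,\dots,m_J\},\qquad \gamma=\cos\frac{\pi}{\nu+1}.$$

Thus $\nu\le N$ when $N\ge2$, and $\nu$ may be much smaller for sparse $P$. Since $\sin\theta\ge3\theta/\pi$ on $[0,\pi/6]$, we have $1-\gamma\ge 9/(2(\nu+1)^2)\ge 2/\nu^2$.

Operations on vectors are entrywise, $a\cdot b$ is the inner product, and $a_+=\sum_i a_i$. We use

$$\mathrm{KL}(a,b)=\sum_i\Big(a_i\log\frac{a_i}{b_i}+b_i-a_i\Big),\qquad H(a,b)=\|\sqrt a-\sqrt b\|.$$

Both $\mathrm{KL}$ and $H^2$ are jointly convex and positively homogeneous, and $H^2\le\mathrm{KL}$. The *misfit* of data $u>0$ is

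$$\Phi(u)=\min_{x\ge0}\mathrm{KL}(Px,u).$$

It vanishes exactly when $u$ is *consistent*, that is, when $u$ lies in the closed cone $K=\{Px:x\ge0\}$.

Section III extracts an averaged cycle from an arbitrary run and gives the basic estimate. Sections IV and V treat BI-SMART and BI-EMML, each with and without damping. Section VI shows how to reach the optimal fit when plain feedback misses it. The proofs are in the Appendices.

## III. The Averaged Cycle

Given data $u>0$, an image $z>0$, and a block $n$, let $\rho_i=u_i/(Pz)_i$ and

$$G_j=\prod\nolimits^n\rho_i^{P_{ij}},\qquad A_j=1-s_{nj}+\sum\nolimits^nP_{ij}\rho_i. \tag{2}$$

These are the geometric and arithmetic means of the same numbers: the $\rho_i$ with weights $P_{ij}$, and $1$ with weight $1-s_{nj}$. Hence $G_j\le A_j$. A BI-SMART step replaces $z_j$ by $z_jG_j$, and a BI-EMML step replaces it by $z_jA_j$.

Every *run* starts at a fixed image $z^0>0$ and uses the blocks cyclically. Sweep $t=0,1,\dots$ passes through $z^{t,0},z^{t,1},\dots,z^{t,N}=z^{t+1,0}$ and produces the projections

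$$w_i^t=(Pz^{t,n-1})_i,\qquad i\in S_n.$$

For a quantity $b^t$, write $\langle b\rangle$ for the limit of $L^{-1}\sum_{t<L}b^t$ along a sequence $L\to\infty$, one sequence being used for the whole run. Lemma 1 shows that a sequence exists along which $\langle w\rangle$, $\langle\sqrt w\rangle$, $\langle\log w\rangle$, and $\zeta^n=\langle z^{\cdot,n}\rangle$ are all defined. Our results hold for every such choice. If the run has an LC, these averages are just the values on the cycle.

*Lemma 1:* For either algorithm, $z_j^{t,n}\le\max\{z_j^0,\max_{i:P_{ij}>0}u_i/P_{ij}\}$, and the means of $\log w^t$ are bounded. Moreover,

$$P^T\langle\log w\rangle\ge P^T\log u,\qquad \langle w\rangle_+\le u_+. \tag{3}$$

The first relation is an equality for BI-SMART if the iterates are bounded away from zero. The second is always an equality for BI-EMML.

We measure the motion in a run by

$$\delta=u_+-\langle\sqrt{uw}\rangle_+=\tfrac12\big(u_+-\langle w\rangle_+\big)+\tfrac12\langle H^2(u,w)\rangle. \tag{4}$$

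By (3), $\langle H^2(u,w)\rangle\le2\delta$. The *mean image* $\bar x$ of the run is

$$\bar x_j=\Big(\prod_{n\text{ active for }j}\zeta_j^n\Big)^{1/m_j}. \tag{5}$$

Call a sequence of positive data vectors $y^k$ *monotone* if $P^T\log y^k$ is entrywise nondecreasing and $y^k_+$ is nonincreasing. The next lemma is the monotonicity argument of [1, Lemmas 2 and 3 and Theorem 7], in the form we need.

*Lemma 2:* A monotone sequence stays in a compact subset of the open positive orthant. For it, $\mathrm{KL}(Px,y^k)$ is nonincreasing for each $x\ge0$, and

$$\Phi(y^k)-\Phi(y^{k+1})\ge y^k_+-y^{k+1}_+. \tag{6}$$

If $\Phi(y^k)\to0$, then $y^k$ tends to a consistent $y^\infty>0$, with $H(y^k,y^\infty)\le2\Phi(y^k)^{1/2}$. If, in addition, $P^T\log y^k$ is constant, the nonnegative solutions of $Px=y^\infty$ are exactly the minimizers of $\mathrm{KL}(Px,y^0)$.

Our rates come from the following inequality of Wirtinger type. Its quadratic part is classical [9], and a continuous relative with a harmonic mean appears in [10].

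*Lemma 3:* Let $1\le m\le\nu$, let $0\le a_l\le c_l$ for $l=1,\dots,m$, and put $a_0=a_m$. Then

$$\sum_l(c_l^2-a_{l-1}c_l)\ge(1-\gamma)\Big[\sum_lc_l^2-m\Big(\prod_la_l\Big)^{2/m}\Big]. \tag{7}$$

Applying (7) to one pixel at a time gives the basic estimate.

*Lemma 4:* Every run satisfies

$$\delta\ge(1-\gamma)\,\mathrm{KL}(P\bar x,u)\ \ \text{(BI-SMART)},\qquad \delta\ge(1-\gamma)\,\mathrm{KL}(P\bar x,\langle w\rangle)\ \ \text{(BI-EMML)}. \tag{8}$$

In both cases $H(P\bar x,u)\le2\nu\sqrt\delta$.

Below, $y^0=y$. The averages used to define $y^{k+1}$ come from the run with data $y^k$, whose mean image and motion are $\bar x^k$ and $\delta_k$.

## IV. The BI-SMART Algorithm

Our feedback rule takes the geometric mean of the old data and the averaged projections:

$$\log y^{k+1}=\tfrac12\log y^k+\tfrac12\langle\log w\rangle. \tag{9}$$

On an LC this is $y^{k+1}=\sqrt{y^kw}$, whereas [1] takes $y^{k+1}=w$.

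*Theorem 1:* Under the assumptions of Section II, BI-SMART with rule (9) has the following properties.

1. For every $k$, $\ \Phi(y^{k+1})\le\gamma\,\Phi(y^k)$.
2. For every $k$, $\ \mathrm{KL}(P\bar x^k,y^k)\le\Phi(y^k)/(1-\gamma)$.
3. Both $y^k$ and $P\bar x^k$ tend to a consistent $y^\infty>0$, and $H(y^k,y^\infty)\le2\gamma^{k/2}\Phi(y)^{1/2}$.
4. If the iterates of each run are bounded away from zero, the nonnegative solutions of $Px=y^\infty$ are exactly the minimizers of $\mathrm{KL}(Px,y)$.

Thus $\lceil(\nu^2/2)\log(1/\epsilon)\rceil$ restarts reduce the misfit by the factor $\epsilon$, however ill-conditioned $P$ may be. Part 4 covers strictly positive cycles and needs no relation between $I$ and $J$.

Part 2, with $k=0$, gives an answer to the question about means in [1]. The geometric mean (5) of a single cycle fits the original data to within a factor $\nu^2/2$ of the optimum. For two blocks the factor is at most $2$.

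*Theorem 2:* For each $N\ge2$, the supremum of $\Phi(y^1)/\Phi(y^0)$ under rule (9), over all inconsistent systems with $N$ blocks satisfying the assumptions of Section II, is $\cos(\pi/(N+1))$. For each $N\ge3$ there is such a system with

$$\Phi(y^k)\ge\tfrac19\cos^{2k}(\pi/N)\,\Phi(y^0)\qquad\text{for all }k. \tag{10}$$

So the one-step constant is exact, and the order $N^2\log(1/\epsilon)$ for the number of restarts cannot be lowered for this rule.

Without damping, some hypothesis on $P$ is needed. Take the single column $P=(\frac12,\frac12,\frac12,\frac12)^T$, the blocks $\{1,2\}$ and $\{3,4\}$, and $y=(1,1,2,2)$. The LC consists of the numbers $2$ and $4$, and undamped feedback alternates between $y$ and $(2,2,1,1)$. This system is in rescaled form and has $0<P_{ij}<1$. The nondegeneracy condition of [1, Theorem 7], as worded there, therefore does not exclude it.

Here is a condition that does. Let $Q$ be a set of columns. Say that $r\in\mathbb R^I$ is *flat on $Q$* if, for each $j\in Q$ and each $n$, the entries $r_i$ with $i\in S_n$ and $P_{ij}>0$ have a common value, which is zero if $s_{nj}<1$. We write

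$$R(Q):\quad\text{if } P^Tr=0\text{ and } r\text{ is flat on }Q,\text{ then }r=0.$$

Say that $Q$ *covers* if every row has a positive entry in some column of $Q$. Condition $R(Q)$ holds for every covering $Q$ if $P$ has full row rank, or if $\sigma=\max_{n,j}s_{nj}<1$.

*Theorem 3:* Use BI-SMART with the undamped rule $y^{k+1}=\exp\langle\log w\rangle$. If $R(Q)$ holds for every covering $Q$, then $y^k$ tends to a consistent $y^\infty>0$, and part 4 of Theorem 1 holds. If $\sigma<1$, then

$$\Phi(y^{k+1})\le\big[1-(1-\sigma)(1-\gamma)\big]\Phi(y^k).$$

When cycles do exist, we can also identify their limit.

*Lemma 5:* For either algorithm, suppose that $y^k\to y^\infty>0$, that every run has an LC, and that the projections $w$ on these cycles tend to $y^\infty$. Then the diameters of the cycles tend to zero, and all their cluster points solve $Px=y^\infty$. For BI-SMART the cycles converge to the nonnegative solution minimizing $\mathrm{KL}(x,z^0)$. For BI-EMML they converge if the nonnegative solution is unique.

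The hypothesis on the projections is automatic in our convergence theorems. In Theorems 1, 4, and 6 we have $\delta_k\to0$, and in Theorems 3 and 5 the projections are $y^{k+1}$ itself.

## V. The BI-EMML Algorithm

For BI-EMML we damp the square roots of the data:

$$y^{k+1}=\Big\langle\Big(\frac{\sqrt{y^k}+\sqrt w}{2}\Big)^2\Big\rangle. \tag{11}$$

*Theorem 4:* Under the assumptions of Section II, BI-EMML with rule (11) satisfies

$$\Phi(y^{k+1})\le\Big(1-\frac1{2\nu^2+10}\Big)\Phi(y^k).$$

Both $y^k$ and $P\bar x^k$ tend to a consistent $y^\infty>0$, and $H(y^k,y^\infty)\le2\Phi(y^k)^{1/2}$. For each $N\ge3$ there is an inconsistent system with $N$ blocks for which (10) holds.

The conjecture in [1, Section V] concerns the undamped rule. It asserts that i) the data always converge, ii) the limit is consistent, and iii) the cycles converge to a solution for the limiting data.

*Theorem 5:* Use BI-EMML with $y^{k+1}=\langle w\rangle$.

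1. If $R(\{1,\dots,J\})$ holds, then $y^k$ tends to a consistent $y^\infty>0$.
2. If $s_{nj}=1$ for all $n$ and $j$, each restart permutes the block totals $\sum^ny_i^k$ cyclically. Hence $y^k$ fails to converge unless these totals are all equal.

Part 2 is the case of balanced subsets [3], after rescaling, so i) is false in general. Part 1 proves i) and ii) under a condition that includes the full row rank case of [1] and allows $I>J$. For example, it is enough that each $i\in S_n$ have a column $j$ with $P_{ij}>0$ and $s_{nj}<1$. If, in addition, the cycles exist and $P$ has full column rank, Lemma 5 gives iii).

## VI. Recovering the Optimal Fit

A consistent limit need not be the best fit. Let $P$ have rows $(1,0)$, $(1,0)$, $(1,1)$, each forming a block, and let $y=(1,16,9)$. In the first run the second pixel tends to zero and $w=(9,1,16)$, so (9) gives $y^1=(3,4,12)$. The second run has $w=(4,3,12)$, and the data then stop at $(\sqrt{12},\sqrt{12},12)$. The minimizer of $\mathrm{KL}(Px,y)$, however, is $(4,5)$, with projections $(4,4,9)$.

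The runs nevertheless determine the optimum. Fix weights $\alpha_i>0$, which may be used to undo the rescaling, and let

$$F(v)=\sum_i\alpha_i\mathrm{KL}(y_i,v_i)\qquad\text{or}\qquad F(v)=\sum_i\alpha_i\mathrm{KL}(v_i,y_i).$$

Let $v^*$ be the unique minimizer of $F$ on $K$. For the first choice, $v^*$ is the vector of maximum likelihood projections. Run either algorithm on $y^k$, set

$$b^k=-\nabla F(y^k),\qquad d^k=1-\big\langle\sqrt{w/y^k}\big\rangle,$$

and define

$$y^{k+1}=\arg\min\{F(v):v\ge0,\ b^k\cdot v\le0,\ d^k\cdot v\le0\}. \tag{12}$$

This step involves only two multipliers and does not use $P$. The construction with two half-spaces is due to Haugazeau [11] and, for Bregman distances, to Bauschke and Combettes [12]. Our contribution is that an arbitrary run supplies a sufficiently deep cut $d^k$.

*Theorem 6:* Under the assumptions of Section II, for either algorithm and either $F$, rule (12) is well defined, and

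$$\|y^k-v^*\|+\|P\bar x^k-v^*\|\le Ck^{-1/2}\qquad(k\ge1),$$

where $C$ depends on the problem but not on $k$. The images $\bar x^k$ are bounded, and each of their cluster points minimizes $F(Px)$ over $x\ge0$.

## VII. Conclusions

Feedback does not require limit cycles. With time averages and damping, the data converge geometrically for both algorithms, and the worst-case factor for one BI-SMART restart is exactly $\cos(\pi/(N+1))$. The undamped rules converge under the conditions $R(Q)$ but can oscillate otherwise. Rule (12) reaches the optimal fit without a positivity assumption on the runs, with a sublinear bound on the error.

We have not shown that the conditions $R(Q)$ are necessary. We have also not settled part iii) of Byrne's conjecture when the limiting system has several nonnegative solutions.

## Appendix A

In the proofs we pass to a further subsequence of the averaging lengths whenever another bounded mean is needed. This changes none of the averages already defined.

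*Proof of Lemma 1:* If $P_{ij}>0$, then $z_j\rho_i\le u_i/P_{ij}$. Thus $z_jA_j$ is a convex combination of $z_j$ and numbers not exceeding the corresponding $u_i/P_{ij}$. The next iterate is at most $z_jA_j$, so the bound follows by induction.

The next iterate is also at least $z_jG_j$. Taking logarithms and summing over $L$ sweeps gives

$$P^T\Big[\frac1L\sum_{t<L}\log\frac u{w^t}\Big]\le\frac1L\log\frac{z^{L,0}}{z^0},$$

with equality for BI-SMART. The right side is bounded above and has nonpositive upper limit. The bracket is bounded below because $w^t$ is bounded above. Since no row of $P$ vanishes, the bracket is bounded above as well. This proves the assertions about $\log w$, including the case of equality.

In one step, $\sum_jz_jA_j=z_++\sum^n(u_i-w_i)$. Let $g^t\ge0$ be the sum of $z_j^{t,n-1}A_j-z_j^{t,n}$ over all pixels and all steps of sweep $t$. Then $u_+-w^t_+=g^t+z_+^{t+1,0}-z_+^{t,0}$, so

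$$u_+-\langle w\rangle_+=\langle g\rangle\ge0. \tag{A1}$$

For BI-EMML, $g^t=0$. ∎

*Proof of Lemma 2:* The entries of $y^k$ are at most $y^0_+$. The inequality $P^T\log y^k\ge P^T\log y^0$ then bounds them away from zero. For $x\ge0$,

$$\mathrm{KL}(Px,y^k)-\mathrm{KL}(Px,y^{k+1})=x\cdot P^T\log\frac{y^{k+1}}{y^k}+y^k_+-y^{k+1}_+. \tag{A2}$$

This gives the monotonicity and (6).

Let $v^k\in K$ attain $\Phi(y^k)$. For $l\ge k$ we have $H^2(v^k,y^l)\le\mathrm{KL}(v^k,y^l)\le\Phi(y^k)$, and so $H(y^k,y^l)\le2\Phi(y^k)^{1/2}$. If $\Phi(y^k)\to0$, the sequence is Cauchy. Its limit is also the limit of $v^k$ and therefore lies in $K$.

If $P^T\log y^k$ is constant, (A2) shows that $\mathrm{KL}(Px,y^0)-\mathrm{KL}(Px,y^\infty)$ does not depend on $x$. The two functions then have the same minimizers. ∎

*Proof of Lemma 3:* The bracket in (7) is nonnegative, so replacing $\gamma$ by a smaller number only strengthens the inequality. For $m=1$ we have $c^2-ac\ge\frac12(c^2-a^2)$, and $\gamma\ge\frac12$. For $m\ge2$ we may take $\gamma=\cos(\pi/(m+1))$, and we must prove

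$$\sum_la_{l-1}c_l-(1-\gamma)m\Big(\prod_la_l\Big)^{2/m}\le\gamma\sum_lc_l^2. \tag{A3}$$

The left side is convex in each $a_l$ separately, because $2/m\le1$. It is therefore enough to consider $a_l\in\{0,c_l\}$.

Suppose first that some $a_l=0$. After a cyclic relabeling, the left side is at most $\sum_{l=2}^mc_{l-1}c_l$. The adjacency matrix of a path with $m$ vertices has largest eigenvalue $2\cos(\pi/(m+1))$, which gives (A3).

It remains to treat $a_l=c_l>0$ for all $l$. Put $c_0=c_m$, $p_l=c_{l-1}c_l$, and $p=(\prod p_l)^{1/m}=(\prod c_l)^{2/m}$. We claim that there are angles $\phi_l\ge0$ with

$$\sum_l\phi_l=\pi,\qquad p_l(1-\cos\phi_l)\le p\,\big(1-\cos(\pi/m)\big). \tag{A4}$$

First define $\phi_l\in[0,\pi]$ by

$$\sin(\phi_l/2)=\min\Big\{1,\ \sqrt{p/p_l}\,\sin\frac{\pi}{2m}\Big\}.$$

These angles satisfy the inequalities in (A4), and their sum is at least $\pi$. The latter is clear if one of them equals $\pi$. Otherwise it follows from Jensen's inequality, since $\arcsin(e^\tau)$ is convex for $\tau\le0$ and $\sum_l\log(p/p_l)=0$. Decreasing the angles until their sum is $\pi$ proves the claim.

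Let $\xi_l=c_l\exp\big(\sqrt{-1}\,(\phi_1+\dots+\phi_l)\big)$ and $\xi_0=c_m=-\xi_m$. The shift $(\xi_1,\dots,\xi_m)\mapsto(-\xi_m,\xi_1,\dots,\xi_{m-1})$ is unitary, and its eigenvalues are $m$th roots of $-1$. Hence

$$\sum_lp_l\cos\phi_l=\mathrm{Re}\sum_l\overline{\xi_{l-1}}\,\xi_l\le\cos(\pi/m)\sum_lc_l^2.$$

Adding the inequalities in (A4) gives (A3) with $\cos(\pi/m)$ in place of $\gamma$. Since $\cos(\pi/m)\le\gamma$, this is sufficient. ∎

*Proof of Lemma 4:* Boundedness gives $\zeta^0=\zeta^N$. For $i\in S_n$ and $P_{ij}>0$, put $f_{ij}=\langle z_j^{\cdot,n-1}\rho_i\rangle$; the quantity averaged is at most $u_i/P_{ij}$. Then

$$\sum_jP_{ij}f_{ij}=u_i. \tag{A5}$$

For an active pair $(n,j)$, let $f$ take the value $f_{ij}$ with probability $P_{ij}$, for $i\in S_n$, and the value $\zeta_j^{n-1}$ with probability $1-s_{nj}$. Denote expectation by $E_{nj}$ and put $c_{nj}^2=E_{nj}f$.

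We average the update of pixel $j$ in block $n$. For BI-EMML this gives $\zeta_j^n=c_{nj}^2$. For BI-SMART the new value is the weighted geometric mean of $z_j$ and the numbers $z_j\rho_i$. That mean is concave, so

$$\zeta_j^n\le\exp(E_{nj}\log f)\le c_{nj}^2. \tag{A6}$$

Next, $\sqrt{u_iw_i}=\sum_jP_{ij}z_j\sqrt{\rho_i}$. By the Cauchy–Schwarz inequality, $\langle z_j\sqrt{\rho_i}\rangle\le(\zeta_j^{n-1}f_{ij})^{1/2}$. Using (A5), and summing over active pairs, we obtain

$$\delta\ge\sum_{n,j}E_{nj}\Big[f-\sqrt{\zeta_j^{n-1}f}\Big]\ge\sum_{n,j}\Big[c_{nj}^2-\sqrt{\zeta_j^{n-1}}\,c_{nj}\Big].$$

In the first inequality, the additional value $f=\zeta_j^{n-1}$ contributes zero.

Inactive blocks do not change pixel $j$. Its active blocks, taken in order, therefore form a cycle to which Lemma 3 applies, with the numbers $(\zeta_j^n)^{1/2}$ as the $a_l$. Thus

$$\delta\ge(1-\gamma)D,\qquad D=\sum_j\Big[\sum_{n\text{ active}}c_{nj}^2-m_j\bar x_j\Big]. \tag{A7}$$

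For BI-SMART, (A5) and the convexity and homogeneity of KL give

$$\mathrm{KL}(P\bar x,u)\le\sum_{i,j:\,P_{ij}>0}P_{ij}\,\mathrm{KL}(\bar x_j,f_{ij})\le\sum_{n,j}E_{nj}\mathrm{KL}(\bar x_j,f).$$

If $\bar x_j=0$, the term for $(n,j)$ equals $c_{nj}^2$. If $\bar x_j>0$, then by (A6) it is at most $\bar x_j\log(\bar x_j/\zeta_j^n)+c_{nj}^2-\bar x_j$. By (5), the logarithms cancel when we sum over the active $n$. Hence $\mathrm{KL}(P\bar x,u)\le D$.

For BI-EMML, $\langle w_i\rangle=(P\zeta^{n-1})_i$ for $i\in S_n$. In the same way, and using (1),

$$\mathrm{KL}(P\bar x,\langle w\rangle)\le\sum_{n,j}s_{nj}\mathrm{KL}(\bar x_j,\zeta_j^{n-1})\le\sum_{n,j}\mathrm{KL}(\bar x_j,\zeta_j^{n-1})=D.$$

The last equality holds because, over the active $n$, the numbers $\zeta_j^{n-1}$ are a cyclic permutation of the numbers $\zeta_j^n=c_{nj}^2$. With (A7), this proves (8).

Finally, $H^2(u,\langle w\rangle)\le\langle H^2(u,w)\rangle\le2\delta$ and $1/(1-\gamma)\le\nu^2/2$. The bound on $H(P\bar x,u)$ follows from (8) and the triangle inequality. ∎

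## Appendix B

*Proof of Theorem 1:* By (3) and (9), $P^T\log y^{k+1}\ge P^T\log y^k$. Jensen's inequality gives $y^{k+1}\le\langle\sqrt{y^kw}\rangle$, so $y^k_+-y_+^{k+1}\ge\delta_k\ge0$. The sequence is therefore monotone. By (8) and (6),

$$(1-\gamma)\Phi(y^k)\le(1-\gamma)\mathrm{KL}(P\bar x^k,y^k)\le\delta_k\le\Phi(y^k)-\Phi(y^{k+1}).$$

This proves parts 1 and 2. Part 3 follows from these and Lemma 2. Under the hypothesis of part 4, Lemma 1 shows that $P^T\log y^k$ is constant, and Lemma 2 applies again. ∎

*Proof of Theorem 2:* The upper bound is Theorem 1. For the lower bounds take $J=1$. If the column has entries $P_i$ with sum $N$, direct minimization gives

$$\Phi(u)=u_+-N\exp\Big[\frac1N\sum_iP_i\log\frac{u_i}{P_i}\Big]. \tag{B1}$$

Let $c_n=\sin(n\pi/(N+1))$. For $n<N$, let block $n$ have one row, with entry $1$ and data value $c_n^2$. Let block $N$ have two rows, with entries $1-\epsilon$ and $\epsilon$ and data values $(1-\epsilon)c_N^2$ and $\epsilon\eta$. Each step forgets the preceding image, so the cycle is

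$$c_1^2,\ \dots,\ c_{N-1}^2,\ c_N^{2(1-\epsilon)}\eta^\epsilon.$$

By Lemma 1, the exponential term in (B1) is the same for $y^0$ and $y^1$, and it tends to zero as $\eta\to0$. Letting first $\eta\to0$ and then $\epsilon\to0$, we find

$$\frac{\Phi(y^1)}{\Phi(y^0)}\longrightarrow\frac{\sum_{n=2}^Nc_{n-1}c_n}{\sum_{n=1}^Nc_n^2}=\cos\frac\pi{N+1}.$$

For (10), take a column of $N$ ones, with one row per block. Then $w_n=u_{n-1}$, with indices modulo $N$. Starting from $\log y_n=\cos(2\pi n/N)$, rule (9) gives

$$\log y_n^k=\ell_n^k=\cos^k(\pi/N)\cos\big((2n-k)\pi/N\big). \tag{B2}$$

For $N\ge3$ these numbers have sum $0$ and sum of squares $(N/2)\cos^{2k}(\pi/N)$. By (B1), $\Phi(y^k)=\sum_n(e^{\ell_n^k}-1-\ell_n^k)$. For $|\ell|\le1$ we have $\ell^2/(2e)\le e^\ell-1-\ell\le e\ell^2/2$. Since $e^2<9$, (10) follows. ∎

*Proof of Theorem 3:* We have $y^{k+1}\le\langle w\rangle$, so the sequence is monotone by (3). By (A1),

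$$y_+^k-y_+^{k+1}=\langle g\rangle+\langle w\rangle_+-y^{k+1}_+=\big\langle g+\mathrm{KL}(y^{k+1},w)\big\rangle. \tag{B3}$$

The left side tends to zero. Both quantities averaged are nonnegative, so we can choose a sweep of run $k$ on which both tend to zero as $k\to\infty$.

By Lemmas 1 and 2, we may pass to a subsequence on which $y^k\to u>0$, $y^{k+1}\to\hat w>0$, and the images of the chosen sweep tend to $\hat z^0,\dots,\hat z^N$. The projections of that sweep then tend to $\hat w$, and its ratios tend to $\rho=u/\hat w$. The bounded nondecreasing sequence $P^T\log y^k$ converges, so $r=\log\rho$ satisfies $P^Tr=0$.

The limiting factors $G_j$ are positive and finite, so the $\hat z^n$ have a common support $Q$. This set covers, because $\hat w>0$. Since $g\to0$, we have $A_j=G_j$ in the limit, in every block and for every $j\in Q$. The case of equality between arithmetic and geometric means shows that $r$ is flat on $Q$. Hence $r=0$.

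It follows that $\hat w=u$, that the $\hat z^n$ coincide, and that $u=P\hat z^0$. Thus $\Phi(y^k)\le\mathrm{KL}(u,y^k)\to0$ along the subsequence. Since $\Phi(y^k)$ is nonincreasing, Lemma 2 gives convergence. Part 4 of Theorem 1 follows as before.

Now suppose that $\sigma<1$. In any step,

$$\begin{aligned}A_j-G_j&=\sum\nolimits^nP_{ij}\mathrm{KL}(G_j,\rho_i)+(1-s_{nj})\mathrm{KL}(G_j,1)\\&\ge\sum\nolimits^nP_{ij}\Big[(\sqrt{\rho_i}-\sqrt{G_j})^2+\frac{1-\sigma}\sigma(\sqrt{G_j}-1)^2\Big]\\&\ge(1-\sigma)\sum\nolimits^nP_{ij}(\sqrt{\rho_i}-1)^2.\end{aligned}$$

Here we used $1-s_{nj}\ge s_{nj}(1-\sigma)/\sigma$ and then the Cauchy–Schwarz inequality. Multiplying by $z_j$ and summing gives $g^t\ge(1-\sigma)H^2(y^k,w^t)$. By (4) and (A1), $\langle g\rangle\ge(1-\sigma)\delta_k$. The rate now follows from (B3), (6), and (8). ∎

*Proof of Lemma 5:* The cycles are uniformly bounded by Lemma 1. Their ratios $\rho_i$ tend to one, and so do the factors (2). The diameters therefore tend to zero, and every cluster point $\hat z$ solves $Px=y^\infty$. This proves the assertion for BI-EMML.

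For BI-SMART, $\hat z$ is a limit of vectors $z=z^0\exp(P^T\lambda)$. Let $\hat x$ minimize $\mathrm{KL}(x,z^0)$ among the nonnegative solutions. Since $P\hat x=P\hat z$, we have the familiar identity (cf. [13])

$$\mathrm{KL}(\hat x,z)-\mathrm{KL}(\hat z,z)=\mathrm{KL}(\hat x,z^0)-\mathrm{KL}(\hat z,z^0)\le0.$$

As $z\to\hat z$, this gives $\mathrm{KL}(\hat x,z)\to0$. Hence $\hat z=\hat x$. ∎

## Appendix C

*Proof of Theorem 4:* Write $u=y^k$, $u'=y^{k+1}$, and $\bar w=\langle w\rangle$. The inequality between means and Jensen's inequality give $\log u'\ge\frac12\log u+\frac12\langle\log w\rangle$. Since $\bar w_+=u_+$, we also have $u_+-u'_+=\delta/2$. The sequence is thus monotone, and (6) gives

$$\delta\le2\,[\Phi(u)-\Phi(u')]. \tag{C1}$$

For scalars $a\ge0$ and $b,c>0$,

$$\mathrm{KL}(a,c)=2\mathrm{KL}(a,b)+\frac{(b-c)^2}c-\mathrm{KL}(a,b^2/c).$$

We apply this entrywise to $P\bar x$, $\bar w$, and $u'$, dropping the last term. Since $u'\ge\bar w/4$, joint convexity of $H^2$ gives

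$$\sum_i\frac{(\bar w_i-u_i')^2}{u_i'}\le9H^2(\bar w,u')\le\frac94\langle H^2(u,w)\rangle=\frac92\delta.$$

By (8) and (C1),

$$\Phi(u')\le\mathrm{KL}(P\bar x,u')\le\big(\nu^2+\tfrac92\big)\delta\le(2\nu^2+9)\,[\Phi(u)-\Phi(u')].$$

This is the stated rate. The convergence of $y^k$ follows from Lemma 2, and that of $P\bar x^k$ from Lemma 4 and (C1).

For the lower bound, take the column of $N$ ones with one row per block, and let $\sqrt{y_n}=1+\frac12\cos(2\pi n/N)$. Rule (11) gives $\sqrt{y_n^k}=1+\frac12\ell_n^k$, with $\ell_n^k$ as in (B2). The geometric mean of the $\sqrt{y_n^k}$ is at most their arithmetic mean, which is one. By (B1),

$$\Phi(y^k)\ge y_+^k-N=\frac N8\cos^{2k}(\pi/N).$$

Also $\Phi(y^0)\le y_+=9N/8$, and (10) follows. ∎

*Proof of Theorem 5:* By (3) and $\log\langle w\rangle\ge\langle\log w\rangle$, the sequence is monotone. Let $e_j^t\ge0$ be the sum of $\log(A_j/G_j)$ over the steps of sweep $t$. Then

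$$e_j^t=\log\frac{z_j^{t+1,0}}{z_j^{t,0}}+\Big(P^T\log\frac{w^t}{y^k}\Big)_j.$$

The iterates are bounded above, so the means of $e_j^t$ are bounded, and

$$\langle e_j\rangle+\sum_iP_{ij}\big(\log y_i^{k+1}-\langle\log w_i\rangle\big)\le\Big(P^T\log\frac{y^{k+1}}{y^k}\Big)_j.$$

Every term on the left is nonnegative, and the right side tends to zero as $k\to\infty$. Since $y^{k+1}=\langle w\rangle$,

$$\langle\mathrm{KL}(y^{k+1},w)\rangle=\sum_iy_i^{k+1}\big(\log y_i^{k+1}-\langle\log w_i\rangle\big)\longrightarrow0.$$

We can therefore choose a sweep of run $k$ on which $\sum_je_j+\mathrm{KL}(y^{k+1},w)\to0$.

Take limits along a subsequence as in the proof of Theorem 3. This time $A_j=G_j$ in the limit for every column, so the null vector $r$ is flat on $\{1,\dots,J\}$. By hypothesis $r=0$. As in that proof, the cluster point is consistent and Lemma 2 gives convergence. This proves part 1.

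For part 2, suppose that every $s_{nj}=1$. A step with block $n$ produces an image with total $\sum^ny_i^k$. The projections of that image in the next block have the same total. Averaging over the sweeps shows that the total of $y^{k+1}$ in block $n+1$, modulo $N$, is the total of $y^k$ in block $n$. ∎

## Appendix D

*Proof of Theorem 6:* We first show by induction that

$$y^k>0,\qquad P^Tb^k\le0,\qquad b^k\cdot y^k=0. \tag{D1}$$

This holds for $k=0$ because $b^0=0$. Since $1-\sqrt\tau\le-\frac12\log\tau$, (3) gives $P^Td^k\le0$. Both half-spaces in (12) therefore contain $K$, and hence a positive vector.

The function $F$ is strictly convex and coercive. At the boundary of the orthant it is infinite or has inward slope $-\infty$. Thus (12) has a unique solution, and that solution is positive. The multiplier conditions give $b^{k+1}=\lambda b^k+\lambda'd^k$ with $\lambda,\lambda'\ge0$, and $b^{k+1}\cdot y^{k+1}=0$. This proves (D1). By optimality, the pair $v^*$, $b^*=-\nabla F(v^*)$ satisfies the same three relations.

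For the two choices of $F$, $b_i^k$ equals $\alpha_i(y_i/y_i^k-1)$ or $\alpha_i\log(y_i/y_i^k)$. In either case $b^k\cdot y^k=0$ implies $\alpha\cdot y^k\le\alpha\cdot y$; in the second case we also use $F(y^k)\ge0$. So $y^k$ is bounded above, and $b^k$ is bounded below. Now $P^Tb^k\le0$ bounds $b^k$ above, which bounds $y^k$ away from zero. Hence $v^*$ and all the $y^k$ lie in a box $[\eta,Y]^I$ with $\eta>0$, on which $F$ is $\mu$-strongly convex for some $\mu>0$. The $\bar x^k$ are bounded by Lemma 1.

Put $h_k=F(v^*)-F(y^k)$. Both $v^*$ and $y^{k+1}$ satisfy $b^k\cdot(v-y^k)\le0$, so strong convexity gives

$$h_k\ge\frac\mu2\|v^*-y^k\|^2,\qquad h_k-h_{k+1}\ge\frac\mu2\|y^{k+1}-y^k\|^2. \tag{D2}$$

By (4), $d^k\cdot y^k=\delta_k$ and $\sum_iy_i^k(d_i^k)^2\le\langle H^2(y^k,w)\rangle\le2\delta_k$. Therefore

$$\delta_k\le d^k\cdot(y^k-y^{k+1})\le(2\delta_k/\eta)^{1/2}\|y^{k+1}-y^k\|.$$

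With (D2), this gives

$$\delta_k\le\frac4{\mu\eta}(h_k-h_{k+1}). \tag{D3}$$

Lemma 4 and boundedness give $\|y^k-P\bar x^k\|\le C_1\sqrt{\delta_k}$. Using the convexity of $F$, together with $b^*\cdot v^*=0$ and $b^*\cdot P\bar x^k\le0$, we find

$$h_k\le b^*\cdot(y^k-v^*)\le b^*\cdot(y^k-P\bar x^k)\le C_1\|b^*\|\sqrt{\delta_k}.$$

Thus $h_k^2\le C_2(h_k-h_{k+1})$ for some $C_2>0$. As long as $h_{k+1}>0$, this implies $1/h_{k+1}\ge1/h_k+1/C_2$, and so $h_k\le C_2/k$.

The bound on $\|y^k-v^*\|$ now follows from (D2). By (D3), $\delta_k=O(1/k)$, which gives the bound on $\|P\bar x^k-v^*\|$. Every cluster point of $\bar x^k$ solves $Px=v^*$ and hence minimizes $F(Px)$. ∎

## References

[1] C. L. Byrne, "Convergent block-iterative algorithms for image reconstruction from inconsistent data," *IEEE Trans. Image Processing*, vol. 6, pp. 1296–1304, 1997.

[2] C. L. Byrne, "Block-iterative methods for image reconstruction from projections," *IEEE Trans. Image Processing*, vol. 5, pp. 792–794, 1996.

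[3] H. Hudson and R. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, pp. 601–609, 1994.

[4] Y. Censor, P. Eggermont, and D. Gordon, "Strong underrelaxation in Kaczmarz's method for inconsistent systems," *Numer. Math.*, vol. 41, pp. 83–92, 1983.

[5] J. Browne and A. De Pierro, "A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography," *IEEE Trans. Med. Imag.*, vol. 15, pp. 687–699, 1996.

[6] Y. Censor and M. Zaknoon, "Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review," arXiv:1802.07529, 2018.

[7] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, vol. 262, pp. 400–408, 2012.

[8] A. Baradat and E. Ventre, "Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution," arXiv:2207.02977, 2022.

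[9] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, pp. 73–90, 1955.

[10] P. Exner, E. M. Harrell, and M. Loss, "Optimal eigenvalues for some Laplacians and Schrödinger operators depending on curvature," in *Mathematical Results in Quantum Mechanics*. Basel: Birkhäuser, 1999, pp. 47–58.

[11] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[12] H. H. Bauschke and P. L. Combettes, "Construction of best Bregman approximations in reflexive Banach spaces," *Proc. Amer. Math. Soc.*, vol. 131, pp. 3757–3766, 2003.

[13] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, pp. 146–158, 1975.
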